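\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\true}{\mathtt{True}}
\newcommand{\false}{\mathtt{False}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Fmc}{\Fc_{\mathrm{mc}}}
\newcommand{\Ford}{\Fc_{\mathrm{ord}}}
\newcommand{\Fns}{\Fc_{\mathrm{ns}}}
\newcommand{\LTLd}{\mathrm{LTL}^{\mathrm{disc}}[\D,\Fc]}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\cut}[1]{\langle #1\rangle}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pin}{\mathit{in}}
\newcommand{\pout}{\mathit{out}}

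\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{assum}[defi]{Assumption}
\newtheorem{exam}[defi]{Example}
\theoremstyle{plain}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{sublem}[defi]{Sublemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}

\title{Scheduling for LTL with Future Discounting:\\
A Classification of Monotone Semialgebraic Quality Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{LTL with future discounting} a formula gives each path of a Kripke
structure a value in $[0,1]$, and \emph{propositional quality operators} such as
the average combine the values of subformulas. Nakagawa and Hasuo showed how to
compute a path that is optimal up to a prescribed margin when the operators are
monotone and continuous. We determine which sets of operators allow this, and
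which allow the margin to be dropped. We assume that the operators are monotone
and semialgebraic and include scaling by algebraic constants, and that the
discounting functions are computable, rational-valued and include an exponential
one. Then near-optimal scheduling is solvable if and only if the operators are
all \emph{continuous}, or all \emph{ordinal} (maxima of minima of unary
functions), or all \emph{non-saturating} (a class containing the average, the
product and the test for the value $1$). Optimal scheduling is solvable if and
only if they are all ordinal. Ultimately periodic near-optimal paths always
exist if and only if they are all continuous.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{quantitative} specification ranks the behaviors of a system, and once
behaviors are ranked one wants to compute a best one. A ranking usually has
several ingredients: how soon a request is served, how long a failure is
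postponed, whether a hard requirement is met. A specification language must
therefore offer ways to combine such ingredients. This paper is about how the
choice of these combinators decides what can be optimized.

\medskip\noindent\textbf{$\LTLd$ and Near-Optimal Scheduling}\quad
The logic $\LTLd$ of Almagor, Boker and Kupferman~\cite{ABK13,ABK14} has two
parameters. The set $\D$ contains \emph{discounting functions}, which say how an
event loses value with time. For example, under exponential discounting with
base $\lambda$, the formula $\F_\lambda p$ has the value $\lambda^a$ if $p$
first holds after $a$ steps. The set $\Fc$ contains \emph{propositional quality
operators} $[0,1]^k\to[0,1]$, such as the average $x\oplus y=(x+y)/2$.

Three results describe the role of $\Fc$. Threshold model checking is decidable
without quality operators, and with multiplication by constants~\cite{ABK14}.
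With $\oplus$, exact threshold questions such as validity become
undecidable~\cite{ABK14}. Nevertheless, Nakagawa and Hasuo~\cite{NH} solved the
\emph{near-optimal scheduling} problem for all monotone continuous operators:
given a Kripke structure, a formula and a margin $\varepsilon>0$, their
algorithm finds an ultimately periodic path whose value is within $\varepsilon$
of the supremum.

The last result rests on a margin and on continuity, and it is natural to ask
whether each is needed. Continuity, in particular, excludes hard constraints on
a quantitative subformula, such as ``its value exceeds $\frac12$'' or ``its
value is not $0$.''

\medskip\noindent\textbf{Our Contribution: Three Classes of Operators}\quad
We answer both questions for monotone semialgebraic operators. These include
monotone piecewise polynomial operators, threshold tests and, up to negation of
arguments, the G\"odel, {\L}ukasiewicz and product connectives of fuzzy logic.
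Besides the class $\Fmc$ of continuous operators, two classes arise. An
\emph{ordinal} operator (class $\Ford$) is a maximum of minima of unary
functions. A \emph{non-saturating} operator (class $\Fns$), roughly speaking,
jumps only where an argument reaches $0$ or $1$, and never clips a varying value
at $0$ or $1$.

\begin{quote}
\textbf{Main theorem} (Thm.~\ref{thm:main}). Let $\Fc$ be a set of monotone
semialgebraic operators that includes scaling by algebraic constants. Let $\D$
be a set of computable rational-valued discounting functions that includes an
exponential one.
\begin{enumerate}
\item Near-optimal scheduling for $\LTLd$ is solvable if and only if $\Fc$ is
contained in one of $\Fmc$, $\Ford$ and $\Fns$.
\item Optimal scheduling is solvable if and only if $\Fc\subseteq\Ford$.
\item Ultimately periodic near-optimal paths always exist if and only if
$\Fc\subseteq\Fmc$.
\end{enumerate}
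\end{quote}

For an illustration take the average $\oplus$, the clipping
$x\mapsto\min\{1,2x\}$, and the test $\Delta$ that maps $1$ to $1$ and
everything else to $0$. With any two of these operators near-optimal scheduling
is solvable. With all three it is not.

The division in item~1 is sharp. On the positive side the problem is solved in
polynomial time for each fixed formula and margin. On the negative side there
are a fixed formula and a fixed margin for which even the first state of a
near-optimal path cannot be computed.

\medskip\noindent\textbf{Scheduling in the Absence of Continuity}\quad
The method of~\cite{NH} ignores what happens beyond an \emph{event horizon}.
This makes a small error, which continuous operators keep small. A discontinuous
operator can amplify any error, and item~3 shows that no method with ultimately
periodic output can work. We translate formulas into a Boolean logic that can
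ask whether waiting times are eventually bounded. Our schedulers are lassos
whose inner loops are traversed more and more often.

The negative results must apply to \emph{every} set of operators outside the
three classes, and their core is geometric. We show that an operator is either
ordinal or has a level set with a sloped piece of boundary. Along such a piece a
gain in one argument compensates a loss in another, and this trade-off lets a
formula compare two waiting times. We then show that each way of leaving both
$\Fmc$ and $\Fns$ gives a test on waiting times with a gap of fixed size.

\medskip\noindent\textbf{Related Work}\quad
The closest work is~\cite{NH} and~\cite{ABK14}. We sort the relevant literature
by three distinctions.
\begin{itemize}
\item \emph{Exact vs.\ approximate answers.} The positive result for $\Fmc$ is
due to~\cite{NH}, where the operators need not be semialgebraic. Event horizons
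and the undecidability caused by $\oplus$ are due to~\cite{ABK14}. That paper
also translates threshold assertions to Boolean automata that are correct on
ultimately periodic words. We need a translation that is correct on all words.
Optimal policies for a discounted LTL on Markov decision processes are studied
in~\cite{ABJ23}.

\item \emph{Bounded vs.\ unbounded waiting.} Our Boolean logic is built on
Prompt-LTL of Kupferman, Piterman and Vardi~\cite{KPV09}, and its decision
procedure adapts their alternating colors and pumpable paths. A general theory
of languages with bounds that depend on the word is due to Boja\'nczyk and
Colcombet~\cite{BC17}. Simulating a counter machine by forcing distances to be
equal goes back to the work on parametric LTL in~\cite{AELP01}.

\item \emph{Ordinal vs.\ numerical aggregation.} Max-min combinations of unary
utilities are familiar in decision theory. The \emph{Sugeno utility functions}
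of~\cite{CW11} use one unary function per argument, whereas our ordinal
operators may use several.
\end{itemize}
The form of the main theorem, a finite list of tractable classes with hardness
everywhere else, follows Schaefer's theorem for Boolean
constraints~\cite{Schaefer78}.

\medskip\noindent\textbf{Organization of the Paper}\quad
The logic and the problems are set up in~\S\ref{sec:logic}. The three classes
are defined and analyzed in~\S\ref{sec:classes}, and the auxiliary Boolean logic
is the subject of~\S\ref{sec:tails}. Algorithms and lower bounds are given
in~\S\ref{sec:sched}, which ends with the main theorem. Open questions are
listed in~\S\ref{sec:concl}. The longer proofs are in
Appendix~\ref{app:proofs}.

\medskip\noindent\textbf{Notations and Terminologies}\quad
A \emph{computation} is an infinite sequence $\pi=\pi_0\pi_1\dots$ of sets of
atomic propositions, and $\pi^i$ is its suffix from position $i$. A
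\emph{Kripke structure} $\K$ is a finite nonempty directed graph without dead
ends whose states are labeled by such sets. As in~\cite{NH}, a \emph{path} is
infinite and may start in any state. We identify a path with its computation
when evaluating formulas. A \emph{pumped lasso} is a path
\[
 u\prod_{n\ge1}\bigl(w_0\,v_1^{\,n}\,w_1\cdots v_m^{\,n}\,w_m\bigr),
\]
where $u$, $v_i$ and $w_i$ are finite sequences of states. For $m=0$ it is an
ultimately periodic path.

We write $\Alg$ for the set of algebraic numbers in $[0,1]$, $e_i$ for the
$i$-th unit vector, and $\one$ for $(1,\dots,1)$. A set or function is
\emph{semialgebraic} if it is first-order definable in the ordered field of
reals. Parameters are algebraic unless we say otherwise. We use the following
standard facts~\cite{BCR98,vdD98}, of which (S2) and (S4) allow real parameters.
\begin{description}
\item[(S1)] The first-order theory of the reals is decidable, and every nonempty
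semialgebraic set contains an algebraic point. In particular, a number with a
first-order definition is algebraic and can be computed from the definition.
\item[(S2)] Let $k\ge2$. Outside a semialgebraic set of dimension at most $k-2$,
the boundary of a semialgebraic subset of $(0,1)^k$ is a $C^1$ hypersurface with
finitely many connected components. An open box minus a semialgebraic set of
dimension at most $k-2$ is connected, and dense in the box.
\item[(S3)] Let a semialgebraic subset of $[0,1]\times\mathbb R^n$ have finite
fibers over $[0,1]$. Then $[0,1]$ splits into finitely many points and open
intervals, over each of which the set is a finite union of graphs of
semialgebraic maps whose coordinates are constant or strictly monotone.
\item[(S4)] A positive semialgebraic function of $w\in(0,\delta)$ is asymptotic,
as $w\to0$, to $\kappa w^r$ for some $\kappa>0$ and some \emph{rational} $r$.
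\end{description}

\section{The Logic $\LTLd$, and Its Scheduling Problems}\label{sec:logic}

A \emph{discounting function} is a strictly decreasing $\eta\colon\N\to[0,1]$
with limit $0$. The exponential one with base $\lambda\in(0,1)$ is
$i\mapsto\lambda^i$. A \emph{(propositional quality) operator} is a function
$f\colon[0,1]^k\to[0,1]$ with $k\ge1$. It is \emph{monotone} if it is
nondecreasing in each argument. Its \emph{dual} is $x\mapsto1-f(\one-x)$.

\begin{defi}[$\LTLd$~\cite{ABK13,ABK14,NH}]
Formulas are given by
\[
 \varphi::=\true\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\X\varphi\mid
 \varphi\U\varphi\mid\varphi\U_\eta\varphi\mid f(\varphi,\dots,\varphi),
\]
with $\eta\in\D$ and $f\in\Fc$. The truth value $\sem{\pi,\varphi}\in[0,1]$ of
$\true$ is $1$, and that of $p$ is $1$ or $0$ according to whether $p\in\pi_0$.
The connectives $\neg$, $\wedge$ and $f$ act on truth values as $1-x$, $\min$
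and $f$. Further, $\sem{\pi,\X\varphi}=\sem{\pi^1,\varphi}$ and
\begin{equation}\label{eq:until}
 \sem{\pi,\varphi_1\U_\eta\varphi_2}=\sup_{i\in\N}m_i,\qquad
 m_i=\min\Bigl\{\eta(i)\sem{\pi^i,\varphi_2},\
 \min_{j<i}\eta(j)\sem{\pi^j,\varphi_1}\Bigr\}.
\end{equation}
The clause for $\U$ is~\eqref{eq:until} with the constant $1$ in place of
$\eta$.
\end{defi}

We use the abbreviations $\false$, $\vee$, $\F\varphi=\true\U\varphi$ and
$\G\varphi=\neg\F\neg\varphi$. Their exponentially discounted versions with base
$\lambda$ are written $\F_\lambda$ and $\G_\lambda$. The formulas $\F\G\varphi$
and $\G\F\varphi$ denote the $\liminf$ and the $\limsup$ of
$\sem{\pi^i,\varphi}$.

The following is in force throughout the paper.

\begin{assum}\label{assum}
Each $\eta\in\D$ is rational-valued and given by an algorithm, and $\D$ contains
an exponential function, whose base we call $\lambda$. Each $f\in\Fc$ is
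monotone and semialgebraic, and is given by a defining formula. The set $\Fc$
contains the \emph{scaling} $\triangledown_c(x)=cx$ for every $c\in\Alg$.
\end{assum}

For $h\ge1$, the \emph{truncation} $\varphi^{<h}$ of
$\varphi=\varphi_1\U_\eta\varphi_2$ is the formula with the value
$\max_{i<h}m_i$. It is built from $\varphi_1$ and $\varphi_2$ by $\X$, $\wedge$,
$\vee$ and scalings. Since $m_i\le\eta(i)$, we have the event horizon estimate
\begin{equation}\label{eq:horizon}
 \sem{\pi,\varphi^{<h}}\ \le\ \sem{\pi,\varphi}\ \le\
 \max\bigl\{\sem{\pi,\varphi^{<h}},\,\eta(h)\bigr\}.
\end{equation}

\begin{defi}[scheduling problems]
Let $\opt(\K,\varphi)$ be the supremum of $\sem{\xi,\varphi}$ over the paths
$\xi$ of $\K$. A path $\xi$ is \emph{$\varepsilon$-optimal} if
$\sem{\xi,\varphi}\ge\opt(\K,\varphi)-\varepsilon$, and \emph{optimal} if it is
$0$-optimal.

\emph{Near-optimal scheduling is solvable} if an algorithm, given $\K$,
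$\varphi$ and a rational $\varepsilon>0$, returns a program that generates an
$\varepsilon$-optimal path. \emph{Optimal scheduling is solvable} if an
algorithm, given $\K$ and $\varphi$ for which an optimal path exists, returns a
program that generates one.
\end{defi}

An optimal path need not exist, even without quality operators~\cite{NH}. We
have made the notion of solvability weak, which strengthens the negative
results. Our algorithms do more: they return pumped lassos, and in the exact
case they decide whether an optimal path exists.

\section{Three Classes of Propositional Quality Operators}\label{sec:classes}

\subsection{The Classes}

All operators in this section are monotone and semialgebraic. The class of
continuous ones is $\Fmc$.

\begin{defi}[ordinal operator]
An operator $f$ is \emph{ordinal}, written $f\in\Ford$, if
\[
 f(x_1,\dots,x_k)=\max_{1\le l\le m}\ \min_{1\le i\le k}u_{l,i}(x_i)
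\]
for some monotone semialgebraic unary operators $u_{l,i}$.
\end{defi}

The third class is defined by the behavior of $f$ on and near the boundary of
the cube.

\begin{defi}[non-saturating operator]\label{def:ns}
A \emph{pattern} is a tuple $\sigma\in\{0,0^+,*,1^-,1\}^k$. If $\sigma$ has $m$
stars and $y\in(0,1)^m$, we put $f_\sigma(y)=\lim f(x)$. Here the starred
coordinates of $x$ are fixed to $y$, and those marked $0$ or $1$ are fixed to
that value. Those marked $0^+$ or $1^-$ range over $(0,1)$ and tend
simultaneously, at unrelated speeds, to $0$ or $1$ respectively. If there are no
such coordinates, $f_\sigma(y)$ is just $f(x)$.

The operator $f$ is \emph{non-saturating}, written $f\in\Fns$, if for every
pattern $\sigma$:
\begin{description}
\item[(N1)] the limit $f_\sigma(y)$ exists for all $y\in(0,1)^m$;
\item[(N2)] $f_\sigma$ is continuous on $(0,1)^m$; and
\item[(N3)] if $f_\sigma$ takes the value $0$ or $1$, then it is constant.
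\end{description}
\end{defi}

The class $\Fns$ is closed under duals, by the symmetry of the definition.

\begin{exam}\label{exam:ops}
The table locates some common operators. An implication $x\to y$ is made
monotone by negating its first argument.
\begin{center}
\begin{tabular}{l|ccc}
 & $\Fmc$ & $\Ford$ & $\Fns$\\\hline
$\min$, $\max$, $\triangledown_c$ & yes & yes & yes\\
the average $\oplus$, the product $xy$ & yes & no & yes\\
the clipping $\min\{1,2x\}$ & yes & yes & no\\
the tests ``$x=1$'' (that is, $\Delta$) and ``$x>0$'' & no & yes & yes\\
the {\L}ukasiewicz sum $\min\{1,x+y\}$ & yes & no & no\\
the test ``$x>\frac12$'' & no & yes & no\\
the G\"odel implication, the product implication & no & no & no
\end{tabular}
\end{center}
For instance, the formula
$(\neg\Delta\neg\G\F_\lambda p)\wedge(\F_\lambda q\oplus\G_\lambda\neg r)$ uses
only operators from $\Fns$. It trades an early $q$ against a late $r$, under the
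hard constraint that the waiting times for $p$ are bounded.
\end{exam}

An \emph{open face} of $[0,1]^k$ is obtained by fixing some coordinates to $0$
or $1$ and letting the other, \emph{free} ones range over $(0,1)$. The $3^k$
open faces partition the cube. The next lemma contains all that our algorithm
uses about $\Fns$. An empty maximum is $0$ and an empty minimum is $1$.

\begin{lem}\label{lem:faces}
Let $f\in\Fns$ and let $E$ be an open face. The restriction of $f$ to $E$
extends to a continuous function $f_E$ on the closure $\overline E$. There is a
family $\mathcal U_E$ of subsets of $\{1,\dots,k\}$ such that $f_E(x)$ and
$\max_{S\in\mathcal U_E}\min_{i\in S}x_i$ have the same zeros in $\overline E$.
Both $f_E$, which is semialgebraic, and $\mathcal U_E$ are computable from $f$.
\end{lem}

The proof is in Appendix~\ref{pf:faces}.

\subsection{Operators Outside the Classes}

A \emph{term} is a function $[0,1]^n\to[0,1]$ composed from projections, $1-x$,
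$\min$ and operators in $\Fc$. Terms can be applied to formulas, and the dual of
a term is a term. Every affine map $[0,1]\to[0,1]$ with algebraic coefficients
is a term. Indeed, the zero map is $\triangledown_0$, any other nondecreasing
map $p+qx$ equals $\triangledown_{p+q}(1-\triangledown_{q/(p+q)}(1-x))$, and
decreasing maps are obtained by substituting $1-x$ for $x$.

\begin{defi}[slope]
An upward closed set $A\subseteq[0,1]^k$ has a \emph{slope} if there are a point
$z$, indices $i\ne j$ and numbers $p,q>0$ such that
$z(u,w)=z+pu\,e_i-qw\,e_j$ lies in the cube for all $u,w\in[0,1]$, and for all
$u,w\in(0,1]$
\[
 u\ge w\ \Longrightarrow\ z(u,w)\in A,\qquad
 u\le\lambda w\ \Longrightarrow\ z(u,w)\notin A.
\]
\end{defi}

A slope is a trade-off: a gain in the $i$-th argument pays for a proportional
loss in the $j$-th. The operators without trade-offs are exactly the ordinal
ones.

\begin{prop}\label{prop:slope}
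A monotone semialgebraic operator $f$ is ordinal if and only if none of the sets
$\{x\mid f(x)\ge c\}$, for $c\in[0,1]$, has a slope.
\end{prop}

The proof is in Appendix~\ref{pf:slope}. It follows that membership in each of
the three classes is a first-order statement about the reals, and so is
decidable.

\begin{defi}[comparator]
A \emph{weak comparator} is a term $C(u,w)$, nondecreasing in $u$ and
nonincreasing in $w$, such that
$C(\lambda^a,\lambda^b)\ge\frac12\iff a\le b$ for all $a,b\in\N$. A
\emph{strict comparator} is defined in the same way with $>\frac12$ in place of
$\ge\frac12$.
\end{defi}

\begin{lem}\label{lem:comp}
If $\Fc\not\subseteq\Ford$, there are a weak comparator and a strict comparator.
\end{lem}
\begin{proof}
By Prop.~\ref{prop:slope}, some set $\{f\ge c\}$ with $f\in\Fc$ has a slope. By
(S1) we may take $c$, $z$, $p$ and $q$ algebraic. Then
$C(u,w)=\bigl(1+f(z(u,w))-c\bigr)/2$ is a weak comparator. The term
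$1-C(\lambda w,u)$ is a strict comparator, because
$C(\lambda^{b+1},\lambda^a)<\frac12$ holds exactly when $a\le b$.
\end{proof}

\begin{lem}\label{lem:jump}
If $\Fc\not\subseteq\Fmc$, then a discontinuous unary term is obtained from some
$f\in\Fc$ by fixing all arguments but one to algebraic numbers.
\end{lem}
\begin{proof}
Suppose that $f$ is continuous in each variable separately. Given a point $z$,
raise one after another its coordinates that are below $1$, each so little that
$f$ grows by less than $\delta$. Lower its positive coordinates likewise. By
monotonicity, $f$ is within $k\delta$ of $f(z)$ on the resulting neighborhood of
$z$. So $f$ is continuous. Hence a discontinuous $f$ is discontinuous on some
axis-parallel segment, and by (S1) on an algebraic one.
\end{proof}

A comparator tells two waiting times apart, but the difference in its value may
vanish as the times grow. To defeat a margin we need a gap of fixed size. It is
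enough to have it for infinitely many waiting times, with the help of auxiliary
inputs, and in the limit only.

\begin{defi}[separator]\label{def:sep}
A \emph{separator} consists of a term $H(u,w,w')$ that is nondecreasing in $u$,
a nondecreasing unary term $j$, and numbers $v_0<v_1$, with the following
property. For infinitely many $a\in\N$ there are sequences $(b_n)$ and $(b'_n)$
of natural numbers such that
\[
 j\Bigl(\liminf_{n\to\infty}H(\lambda^{a},\lambda^{b_n},\lambda^{b'_n})\Bigr)\ge v_1
 \quad\text{and}\quad
 j\Bigl(\limsup_{n\to\infty}H(\lambda^{a+1},\lambda^{b_n},\lambda^{b'_n})\Bigr)\le v_0 .
\]
\end{defi}

\begin{prop}\label{prop:sep}
If $\Fc$ is contained in none of $\Fmc$, $\Ford$ and $\Fns$, there is a
separator.
\end{prop}

This proposition is the reason why the list of three classes is complete. Its
proof, in Appendix~\ref{pf:sep}, has one case for each of (N1)--(N3). A missing
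limit gives two level curves that stay within a constant factor of each other,
so that one step of discounting causes a drop of fixed size. A discontinuity of
$f_\sigma$ amplifies a comparator directly. Saturation turns a comparator into
the distinction between zero and positive, which a jump at the boundary then
amplifies.

\section{LTL with Bounded Tails}\label{sec:tails}

The set of computations on which $\G\F_\lambda p$ is positive is not
$\omega$-regular~\cite{ABK14}. With discontinuous operators such sets matter
even for approximation. We describe them in the following Boolean logic.

\begin{defi}[sentences, prompt formulas]
\emph{Sentences} $\alpha$ and \emph{prompt formulas} $\theta$ are defined
simultaneously by
\begin{align*}
 \alpha&::=\true\mid p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\X\alpha\mid
 \alpha\U\alpha\mid\B\theta,\\
 \theta&::=\alpha\mid\theta\wedge\theta\mid\theta\vee\theta\mid\X\theta\mid
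 \theta\U\theta\mid\theta\R\theta\mid\F_{\le}\theta .
\end{align*}
A prompt formula is evaluated under a bound $N\in\N$, written
$\pi\models_N\theta$. The truth of a sentence does not depend on a bound. The
LTL connectives have their usual meaning. In particular $\theta_1\R\theta_2$
says that, for every $i$, either $\theta_2$ holds at $i$ or $\theta_1$ holds at
some $j<i$, and $\G\theta$ stands for $\false\R\theta$. The remaining clauses
are
\begin{align*}
 \pi\models_N\F_\le\theta&\iff\pi^i\models_N\theta\text{ for some }i\le N,\\
 \pi\models\B\theta&\iff\pi\models_N\F\G\theta\text{ for some }N.
\end{align*}
\end{defi}

Satisfaction of a prompt formula is preserved when $N$ grows. A sentence
$\B\theta$ has the same truth value on all suffixes of a computation. The latter
fact makes nesting and negation of $\B$ easy to handle.

\begin{prop}\label{prop:tails}
Let $\K$ be a Kripke structure.
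\begin{enumerate}
\item Given a sentence $\alpha$, one can decide whether some path of $\K$
satisfies $\alpha$, and if so compute a pumped lasso that does. For fixed
$\alpha$ this takes time polynomial in $\K$.
\item Given a prompt formula $\theta$, one can decide whether there is an $N$
such that $\xi\models_N\theta$ for all paths $\xi$ of $\K$.
\end{enumerate}
\end{prop}

The proof, in Appendix~\ref{pf:tails}, applies the technique of~\cite{KPV09}
with three nested clocks.

\section{Optimal and Near-Optimal Scheduling for $\LTLd$}\label{sec:sched}

\subsection{Our Algorithms}\label{subsec:alg}

We translate assertions about truth values into the logic
of~\S\ref{sec:tails}. Knowing where a subformula is below $c$ does not tell us
whether its supremum is below $c$. We therefore also describe where it is below
$c$ by a definite amount.

\begin{defi}[definability at a threshold]
Let $(P_\delta)_{\delta>0}$ be sets of computations that grow as $\delta$
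decreases. A prompt formula $\theta$ \emph{matches} this family if each
$P_\delta$ is contained in $\{\pi\mid\pi\models_N\theta\}$ for some $N$, and each
$\{\pi\mid\pi\models_N\theta\}$ is contained in some $P_\delta$.

A formula $\varphi$ of $\LTLd$ is \emph{definable at $c$} if there are
\begin{itemize}
\item sentences $\cut{\varphi>c}$ and $\cut{\varphi<c}$ that hold exactly on the
computations with $\sem{\pi,\varphi}>c$ and $\sem{\pi,\varphi}<c$, respectively;
and
\item prompt formulas $\cut{\varphi\gg c}$ and $\cut{\varphi\ll c}$ that match
the families $\{\pi\mid\sem{\pi,\varphi}>c+\delta\}$ and
$\{\pi\mid\sem{\pi,\varphi}<c-\delta\}$, respectively.
\end{itemize}
\end{defi}

For example, $\cut{\F_\lambda p>0}$ is $\F p$, while $\cut{\F_\lambda p\gg0}$ is
$\F_\le p$.

\begin{lem}\label{lem:def}
If $\Fc\subseteq\Ford$, every formula is definable at every $c\in\Alg$. If
$\Fc\subseteq\Fns$, every formula is definable at $0$ and at $1$. In both cases
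the four Boolean formulas can be computed.
\end{lem}

The proof is in Appendix~\ref{pf:def}. For non-saturating operators we combine
this exact information about the values $0$ and $1$ with approximate information
about the values in between. A \emph{step function} is a function $S$ from
computations to a finite subset of $\Alg$, presented by one sentence defining
$\{\pi\mid S(\pi)=v\}$ for each $v$ in that subset.

\begin{lem}\label{lem:step}
Let $\Fc$ be contained in $\Fmc$, $\Ford$ or $\Fns$. From $\varphi$ and a
rational $\varepsilon>0$ one can compute a step function $S$ with
$|S(\pi)-\sem{\pi,\varphi}|\le\varepsilon$ for all $\pi$. If
$\Fc\subseteq\Fmc$, its sentences can be taken in plain LTL.
\end{lem}
\begin{proof}
For $\Ford$, round the truth value down to a multiple of $\varepsilon$, using
the sentences $\cut{\varphi<i\varepsilon}$.

For $\Fmc$ and $\Fns$ we use induction on $\varphi$, for all $\varepsilon$ at
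once. The formulas $\true$ and $p$ are step functions. Step functions are closed
under $\X$ and under pointwise application of semialgebraic functions. They are
closed under $\U$ as well: the values of $S_1\U S_2$ are among those of $S_1$
and $S_2$, and $S_1\U S_2>v$ is expressed by $(S_1>v)\U(S_2>v)$. None of $\neg$,
$\wedge$, $\X$, $\U$ and the scalings increases a uniform error. This settles
these connectives. It also settles $\U_\eta$: by~\eqref{eq:horizon} we may
truncate at an $h$ with $\eta(h)\le\varepsilon/2$ and approximate the two
arguments within $\varepsilon/2$.

Let $\varphi=f(\varphi_1,\dots,\varphi_k)$. For continuous $f$ we follow~\cite{NH}.
By uniform continuity and (S1) we find a rational $\delta>0$ such that changing
each argument by at most $\delta$ changes $f$ by at most $\varepsilon$. We then
apply $f$ to step functions $S_i$ that are within $\delta$ of the $\varphi_i$.

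For $\Fns$ we choose such a $\delta$ for all the functions $f_E$ of
Lem.~\ref{lem:faces} at once. Given $\pi$, let $E$ be the open face that contains
the exact tuple $(\sem{\pi,\varphi_i})_i$. Let $S(\pi)$ be the value of $f_E$ at
the point of $\overline E$ whose free coordinates are the $S_i(\pi)$. The face
$E$ is determined by the sentences $\cut{\varphi_i>0}$ and $\cut{\varphi_i<1}$
of Lem.~\ref{lem:def}. So $S$ is a step function, and its error is at most
$\varepsilon$.
\end{proof}

\begin{thm}[near-optimal scheduling]\label{thm:near}
Let $\Fc$ be contained in $\Fmc$, $\Ford$ or $\Fns$. From $\K$, $\varphi$ and a
rational $\varepsilon>0$ one can compute an $\varepsilon$-optimal pumped lasso.
For fixed $\varphi$ and $\varepsilon$ this takes polynomial time. If
$\Fc\subseteq\Fmc$, the path can be chosen ultimately periodic.
\end{thm}
\begin{proof}
Take a step function $S$ within $\varepsilon/2$ of $\varphi$. By
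Prop.~\ref{prop:tails}.1, find the largest value of $S$ on the paths of $\K$ and
a pumped lasso that attains it. This path is $\varepsilon$-optimal. A plain LTL
sentence that holds on some path of $\K$ holds on an ultimately periodic
one~\cite{VW94}.
\end{proof}

\begin{thm}[optimal scheduling]\label{thm:exact}
Let $\Fc\subseteq\Ford$. Then $\opt(\K,\varphi)$ is algebraic and can be
computed exactly. One can decide whether an optimal path exists, and if so
compute an optimal pumped lasso.
\end{thm}
\begin{proof}
Let $V(\varphi)$ be the closure of the set of all truth values of $\varphi$. We
show $V(\varphi)\subseteq\Alg$ by induction, after rewriting $\varphi$ so that
all its operators are unary. Atoms, $\neg$ and $\X$ are clear. For
$\varphi_1\wedge\varphi_2$ and $\varphi_1\U\varphi_2$ the set is contained in
$V=V(\varphi_1)\cup V(\varphi_2)$. For $\varphi_1\U_\eta\varphi_2$ all the
numbers $m_i$ in~\eqref{eq:until}, and hence their supremum, lie in the closed
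set $\{0\}\cup\bigcup_i\eta(i)V$. For $u(\varphi_1)$ the set consists of values
and one-sided limits of $u$ at points of $V(\varphi_1)$, and these are algebraic
by (S1).

Let $c\in\Alg$. We have $\opt(\K,\varphi)>c$ if and only if some path satisfies
$\cut{\varphi>c}$. We have $\opt(\K,\varphi)<c$ if and only if, for some $N$,
all paths satisfy $\cut{\varphi\ll c}$ under the bound $N$. Both conditions are
decidable by Prop.~\ref{prop:tails}. We enumerate $\Alg$ until we find the $c$
for which both fail. The optimal paths are then those that satisfy
$\neg\cut{\varphi<c}$, and Prop.~\ref{prop:tails}.1 applies.
\end{proof}

\subsection{Unsolvability}\label{subsec:hard}

Both lower bounds use one encoding of deterministic two-counter
machines~\cite{Minsky67}. A machine $M$ starts in a non-halting control state
with both counters $0$. In each step the control state and the two zero tests
determine the next control state and increments $d_1,d_2\in\{-1,0,1\}$. A zero
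counter is never decremented. Since recursively inseparable r.e.\ sets exist, we
have:
\begin{equation}\label{eq:insep}
\parbox{0.85\textwidth}{no algorithm selects one machine from every given pair
$M,M'$ in such a way that, whenever exactly one of them halts, that one is
selected.}
\end{equation}

\begin{defi}[trial]
We use the propositions $\mathit{start}$, $\#$, $q_1$, $q_2$, and
$\pin_i,\pout_i$ for $i=0,1,2$. They hold only where stated below. Positions in
a finite word are counted from $0$.

A \emph{round} for a control state is a finite word in which each $\pin_i$ holds
exactly once, at a position $n_i$, with $n_0=0$. We read $n_1$ and $n_2$ as
counter values. If the control state is not halting, then it and these values
determine a step of $M$ with increments $d_1,d_2$. We put $d_0=0$ and require
that $\pout_i$ holds at position $n_i+d_i+2$ of the round.

A \emph{coda} is a finite word in which $\#$ holds at position $0$, and $q_1$
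and $q_2$ hold once each, at positions $b$ and $b'$.

A \emph{trial} is a sequence of rounds followed by a coda, with $\mathit{start}$
holding at its first position. The first round is for the initial control state
and has $n_1=n_2=0$. Each further round is for the control state prescribed by
the step of the previous one. The last round, and no other, is for a halting
state. The \emph{delays} of a trial are the distances from each occurrence of an
$\pout_i$ to the next occurrence of $\pin_i$.
\end{defi}

The definition does not relate the counter values of consecutive rounds, so the
trials form a regular language. Take a finite automaton for it that carries the
letters on its states and has no useless states. Add edges from the final states
to the initial ones. This gives a Kripke structure $\K_M$, computable from $M$,
whose computations satisfying
\[
 \mathit{wf}=\mathit{start}\wedge\G\F\,\mathit{start}
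\]
are exactly the infinite concatenations of trials.

\begin{lem}\label{lem:trial}
If all delays of some trial are equal, then $M$ halts. If $M$ halts, then for
all sufficiently large $a$ and all $b,b'$ there is a trial whose delays all
equal $a$ and whose coda has the parameters $b,b'$.
\end{lem}
\begin{proof}
Consider a round of length $L$ with values $n_i$, followed by one with values
$n'_i$. The delay for $i$ is $L-2+n'_i-n_i-d_i$, which for $i=0$ is $L-2$. The
three delays are thus equal if and only if $n'_i=n_i+d_i$ for $i=1,2$. So a
trial with equal delays follows the run of $M$ up to a halting state.
Conversely, a halting run can be written with rounds of any sufficiently large
common length $a+2$.
\end{proof}

For $l=1,2$ let $\beta_l=(\neg\#)\U(\#\wedge\F_\lambda q_l)$. In a concatenation
of trials, consider an occurrence of $\pout_i$ with delay $a$, in a trial whose
coda has the parameters $b,b'$. At that position
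\begin{equation}\label{eq:read}
 \F_\lambda\pin_i,\quad\beta_1,\quad\beta_2\qquad\text{have the values}\qquad
 \lambda^a,\quad\lambda^b,\quad\lambda^{b'}.
\end{equation}

\begin{thm}\label{thm:nonear}
Let $\Fc$ be contained in none of $\Fmc$, $\Ford$ and $\Fns$. There are a formula
$\varphi$ and a rational $\varepsilon>0$ such that no algorithm, given $\K$,
computes the first state of an $\varepsilon$-optimal path. Nor can
$\opt(\K,\varphi)$ be computed within $\varepsilon$.
\end{thm}
\begin{proof}
Take a separator from Prop.~\ref{prop:sep} and a rational $v\in(v_0,v_1)$. Let
\begin{align*}
 \mathit{hi}&=\F\G\bigwedge_{i=0}^2
  \bigl(\neg\pout_i\vee H(\F_\lambda\pin_i,\beta_1,\beta_2)\bigr),\\
 \mathit{lo}&=\G\F\bigvee_{i=0}^2
  \bigl(\pout_i\wedge H(\triangledown_\lambda\F_\lambda\pin_i,\beta_1,\beta_2)\bigr),\\
 \varphi&=\mathit{wf}\ \wedge\ \frac{1+j(\mathit{hi})-v}{2}\ \wedge\
 \frac{1+v-j(\mathit{lo})}{2}.
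\end{align*}
A concatenation of trials has infinitely many delays. By~\eqref{eq:read}, the
value of $\mathit{hi}$ on it is the $\liminf$ of
$H(\lambda^a,\lambda^b,\lambda^{b'})$ over these delays. The value of
$\mathit{lo}$ is the $\limsup$ of $H(\lambda^{a+1},\lambda^b,\lambda^{b'})$.

Suppose that $\varphi$ has a value above $\frac12$ on a path of $\K_M$. The path
is then a concatenation of trials on which $j(\mathit{hi})>v>j(\mathit{lo})$. As
$j$ is nondecreasing, there is a number $s$ strictly below the value of
$\mathit{hi}$ and strictly above that of $\mathit{lo}$. In every sufficiently
late trial, each delay $a$ therefore satisfies
\[
 H(\lambda^a,\lambda^b,\lambda^{b'})>s>H(\lambda^{a+1},\lambda^b,\lambda^{b'}).
\]
Within one trial $b$ and $b'$ are fixed. Since $H$ is nondecreasing in its first
argument, at most one $a$ satisfies these inequalities. So $M$ halts, by
Lem.~\ref{lem:trial}.

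Conversely, suppose that $M$ halts. Choose a sufficiently large $a$ and
sequences $(b_n)$, $(b'_n)$ as in Def.~\ref{def:sep}. Concatenate trials whose
delays all equal $a$, the $n$-th having the coda parameters $b_n,b'_n$. On this
path $\varphi$ is at least $\frac12+\kappa$, where
$\kappa=\frac12\min\{v_1-v,\,v-v_0\}$.

Thus $\opt(\K_M,\varphi)$ is at least $\frac12+\kappa$ if $M$ halts, and at most
$\frac12$ otherwise. Take $\varepsilon<\kappa/2$. An approximation of the optimum
within $\varepsilon$ would decide halting. If exactly one of $M,M'$ halts, every
$\varepsilon$-optimal path of the disjoint union of $\K_M$ and $\K_{M'}$ starts
in the component of the halting machine. Computing such a first state would
contradict~\eqref{eq:insep}.
\end{proof}

\begin{thm}\label{thm:noexact}
Let $\Fc\not\subseteq\Ford$. There is a formula $\varphi$ such that no algorithm,
given $\K$, computes the first state of an optimal path, even if $\K$ is promised
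to have an ultimately periodic optimal path. It is also undecidable whether
$\opt(\K,\varphi)>\frac12$.
\end{thm}
\begin{proof}
Take a strict comparator $C$ from Lem.~\ref{lem:comp} and put
$T(u,w)=\min\{C(u,w),C(w,u),\frac{1+u}{2}\}$. Then
$T(\lambda^a,\lambda^b)>\frac12$ if and only if $a=b$, and
$T(\lambda^a,\lambda^a)\to\frac12$ as $a\to\infty$. Let
\[
 \varphi=\tfrac12\vee\Bigl(\mathit{wf}\wedge\Bigl(\Bigl(\bigwedge_{i=0}^2
 \bigl(\neg\pout_i\vee T(\F_\lambda\pin_i,\beta_1)\bigr)\Bigr)\U\#\Bigr)\Bigr).
\]
By~\eqref{eq:read}, a path of $\K_M$ has a value above $\frac12$ exactly when it
is a concatenation of trials and all delays of the first trial equal its coda
parameter $b$. The value is then $T(\lambda^b,\lambda^b)$.

If $M$ does not halt, all paths have the value $\frac12$, by
Lem.~\ref{lem:trial}. If $M$ halts, values above $\frac12$ occur. They belong to
a sequence that tends to $\frac12$, so one of them is largest, and it is attained
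by repeating one trial forever. In both cases $\K_M$ has an ultimately periodic
optimal path. Hence so does the disjoint union of $\K_M$ and $\K_{M'}$. Both
claims now follow as in the previous proof.
\end{proof}

\subsection{The Classification}

\begin{thm}[main theorem]\label{thm:main}
Let $\D$ be a set of computable rational-valued discounting functions that
includes an exponential one. Let $\Fc$ be a set of monotone semialgebraic
operators that includes $\triangledown_c$ for all $c\in\Alg$
(Assumption~\ref{assum}). The following hold for $\LTLd$.
\begin{enumerate}
\item Near-optimal scheduling is solvable if and only if $\Fc\subseteq\Fmc$,
$\Fc\subseteq\Ford$ or $\Fc\subseteq\Fns$.
\item Optimal scheduling is solvable if and only if $\Fc\subseteq\Ford$.
\item An ultimately periodic $\varepsilon$-optimal path exists for all $\K$,
$\varphi$ and $\varepsilon>0$ if and only if $\Fc\subseteq\Fmc$.
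\end{enumerate}
\end{thm}
\begin{proof}
Item~1 is Thm.~\ref{thm:near} with Thm.~\ref{thm:nonear}, and item~2 is
Thm.~\ref{thm:exact} with Thm.~\ref{thm:noexact}. The ``if'' part of item~3 is
in Thm.~\ref{thm:near}.

For the ``only if'' part let $\Fc\not\subseteq\Fmc$. Lem.~\ref{lem:jump} gives a
nondecreasing discontinuous unary term $j$. Replacing $j$ by its dual if
necessary, and using (S1), we find $d\in\Alg\setminus\{0\}$ such that
$\kappa=j(d)-\sup_{x<d}j(x)$ is positive. Let $\K$ generate all computations over
one proposition $p$, and let
\[
 \psi=\G\F\neg p\wedge\F\G_\lambda p,\qquad\varphi=j(\triangledown_d\psi).
\]
The value of $\psi$ is $1$ exactly when $\neg p$ holds infinitely often and the
blocks of consecutive $p$'s have unbounded length. This is true of some path, but
of no ultimately periodic one. So no ultimately periodic path is
$\varepsilon$-optimal for $\varphi$ when $\varepsilon<\kappa$.
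\end{proof}

If $\Fc$ consists of the scalings and finitely many given operators, one can
decide which of these cases applies, by the remark after
Prop.~\ref{prop:slope}. For the operators of Example~\ref{exam:ops} the answer
can be read from the table. For instance, $\oplus$ can be combined with the hard
constraint ``$x>0$'' but not with ``$x>\frac12$,'' and the G\"odel implication
makes near-optimal scheduling unsolvable by itself.

\section{Conclusions and Future Work}\label{sec:concl}

Under Assumption~\ref{assum}, the two ingredients of the result of Nakagawa and
Hasuo have different roles. The margin is needed exactly when some operator
permits a trade-off. Continuity is needed exactly for ultimately periodic
schedulers to suffice. For solvability alone it can be replaced by either of two
other conditions, and by no further one. Several questions remain.

\medskip\noindent\textbf{Other Discounting Functions and Operators}\quad
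The algorithms do not need an exponential discounting function, but our proofs of
the lower bounds use one. We do not know whether item~1 of the main theorem holds
when only slowly decreasing functions such as $1/(i+1)$ are available. Sets of
operators that are not monotone, not semialgebraic, or lack the scalings are not
classified either.

\medskip\noindent\textbf{Complexity}\quad
We have bounded the running time only for a fixed formula and margin. The
complexity in the size of the formula, for $\Ford$ and for $\Fns$, remains to be
determined.

\medskip\noindent\textbf{Open and Probabilistic Systems}\quad
A Kripke structure is a game with one player, so the lower bounds apply to
controller synthesis too. The proofs of Lem.~\ref{lem:def} and~\ref{lem:step} do
not depend on the system model. Extending the algorithms to games or Markov
decision processes therefore amounts to solving these for the logic
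of~\S\ref{sec:tails}.

\begin{thebibliography}{99}
\bibitem{ABK13} S.~Almagor, U.~Boker and O.~Kupferman.
Formalizing and reasoning about quality. In \emph{ICALP}, 2013.
\bibitem{ABK14} S.~Almagor, U.~Boker and O.~Kupferman.
Discounting in LTL. In \emph{TACAS}, pages 424--439, 2014. arXiv:1406.4249.
\bibitem{ABJ23} R.~Alur, O.~Bastani, K.~Jothimurugan, M.~Perez, F.~Somenzi and
A.~Trivedi. Policy synthesis and reinforcement learning for discounted LTL.
In \emph{CAV}, 2023. arXiv:2305.17115.
\bibitem{AELP01} R.~Alur, K.~Etessami, S.~La Torre and D.~Peled.
Parametric temporal logic for ``model measuring.''
\emph{ACM Trans.\ Comput.\ Log.}, 2(3), 2001.
\bibitem{BCR98} J.~Bochnak, M.~Coste and M.-F.~Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BC17} M.~Boja\'nczyk and T.~Colcombet.
Boundedness in languages of infinite words.
\emph{Log.\ Methods Comput.\ Sci.}, 13(4), 2017. arXiv:1708.09765.
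\bibitem{CW11} M.~Couceiro and T.~Waldhauser.
Axiomatizations and factorizations of Sugeno utility functions.
arXiv:1101.4962, 2011.
\bibitem{vdD98} L.~van den Dries.
\emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{KPV09} O.~Kupferman, N.~Piterman and M.~Y.~Vardi.
From liveness to promptness. \emph{Formal Methods Syst.\ Des.}, 34(2), 2009.
\bibitem{Minsky67} M.~L.~Minsky.
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{NH} S.~Nakagawa and I.~Hasuo.
Near-optimal scheduling for LTL with future discounting. arXiv:1410.4950, 2014.
\bibitem{Schaefer78} T.~J.~Schaefer.
The complexity of satisfiability problems. In \emph{STOC}, 1978.
\bibitem{VW94} M.~Y.~Vardi and P.~Wolper.
Reasoning about infinite computations. \emph{Inf.\ Comput.}, 115(1), 1994.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app:proofs}

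\subsection{Proof of Lem.~\ref{lem:faces}}\label{pf:faces}
\begin{proof}
Let $z\in\overline E$. Define a pattern $\sigma$ by $\sigma_i=z_i$ on the fixed
coordinates of $E$. On a free coordinate let $\sigma_i$ be $0^+$, $*$ or $1^-$
according as $z_i=0$, $0<z_i<1$ or $z_i=1$. Let $y$ list the starred coordinates
of $z$. For small $\rho>0$, monotonicity and (N1) give
\[
 f_\sigma(y-\rho\one)\ \le\ \liminf_{x\in E,\,x\to z}f(x)\ \le\
 \limsup_{x\in E,\,x\to z}f(x)\ \le\ f_\sigma(y+\rho\one).
\]
By (N2), the restriction of $f$ to $E$ has the limit $f_\sigma(y)$ at $z$. Since
it has a limit at every point of $\overline E$, these limits form a continuous
extension $f_E$. This extension is monotone, and it is first-order definable from
$f$.

On each open face contained in $\overline E$, the function $f_E$ equals some
$f_\sigma$. By (N3), its zero set $Z$ is a union of open faces. It is also closed,
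and downward closed in $\overline E$. Call $\{i\mid x_i>0\}$ the \emph{support}
of $x$. If $x\in Z$, halving the coordinates of $x$ that are free in $E$ gives a
point $x'\in Z$. The closure of the open face of $x'$ lies in $Z$, and it
contains every point of $\overline E$ whose support is included in that of $x$.

Let $\mathcal U_E$ be the family of supports of the points of
$\overline E\setminus Z$. By the previous paragraph, a point of $\overline E$ lies
outside $Z$ exactly when its support includes a member of $\mathcal U_E$. This is
the claim about zeros. The family is computable by (S1).
\end{proof}

\subsection{Proof of Prop.~\ref{prop:slope}}\label{pf:slope}

A \emph{ray} is a nonempty interval of the form $(d,1]$ or $[d,1]$, and a
\emph{cone} is a product of $k$ rays. If $f$ is ordinal, each set $\{f\ge c\}$ is
a finite union of cones. Whether $z(u,w)$ lies in a given cone is the same for
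all sufficiently small $u,w>0$. So such a set has no slope. The converse follows
from two sublemmas.

\begin{sublem}
Let $A\subseteq[0,1]^k$ be upward closed and semialgebraic, with real parameters
allowed. If $A$ has no slope, it is a finite union of cones.
\end{sublem}
\begin{proof}
The upward closure of a nonempty box (a product of intervals) is a cone. So it
suffices to write $A$ as a finite union of boxes. We use induction on $k$, the
case $k=1$ being clear. A section of $A$ by a hyperplane $x_i=d$ has no slope, so
by induction it is a finite union of boxes.

Let $S$ be the boundary of $A$ within $(0,1)^k$, and let $S'$ be its hypersurface
part from (S2). Near a point $z\in S'$ we have $S=\{h=0\}$ for a $C^1$ function
$h$ with $\nabla h(z)\ne0$. We take the neighborhood so that both sides
$\{h>0\}$ and $\{h<0\}$ are connected. Each side is then contained in $A$ or
disjoint from $A$.

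Let $v$ be a vector with positive coordinates and let $\delta>0$ be small. There
are points of $A$, and points outside $A$, arbitrarily close to $z$. As $A$ is
upward closed, $z+\delta v$ is interior to $A$ and $z-\delta v$ is interior to
its complement. So exactly one side lies in $A$, and we choose the sign of $h$ to
make it $\{h>0\}$. It follows that $\nabla h(z)\cdot v\ge0$ for every such $v$.
Hence the partial derivatives $h_1,\dots,h_k$ at $z$ are nonnegative.

Suppose that $h_i,h_j>0$ with $i\ne j$. Choose $p,q>0$ with
$\lambda ph_i<qh_j<ph_i$. We have
\[
 h(z+pu\,e_i-qw\,e_j)=ph_iu-qh_jw+o(u+w).
\]
For small $u,w>0$ this is positive if $u\ge w$ and negative if $u\le\lambda w$.
Multiplying $p$ and $q$ by a small common factor gives a slope, which is
excluded.

So the normal of $S'$ is everywhere parallel to a coordinate axis. By continuity
the axis is the same throughout a component of $S'$, and the component lies in a
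hyperplane $x_i=d$. These finitely many hyperplanes cut $(0,1)^k$ into open boxes.
In such a box $P$, the set $P\setminus S$ is connected and dense by (S2), so it is
contained in $A$ or disjoint from $A$. Every point of $P$ lies above one point of
$P\setminus S$ and below another. Thus $P$ itself is contained in $A$ or disjoint
from $A$. The rest of the cube is covered by finitely many hyperplane sections,
which we have already dealt with.
\end{proof}

\begin{sublem}
Let $f$ be monotone and semialgebraic. If $A_c=\{f\ge c\}$ is a finite union of
cones for every $c\in[0,1]$, then $f$ is ordinal.
\end{sublem}
\begin{proof}
A cone $Q$ that is covered by finitely many cones is contained in one of them.
Otherwise, pick for each of them a point of $Q$ outside it. The coordinatewise
minimum of these points lies in $Q$ and is not covered. Consequently $A_c$ has
finitely many maximal cones, and every cone inside $A_c$ is contained in a maximal
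one.

Encode a cone by the endpoints of its rays and by bits that say which rays are
closed. The pairs consisting of $c$ and a maximal cone of $A_c$ form a
semialgebraic set with finite fibers. By (S3), $[0,1]$ splits into finitely many
points and open intervals with the following property. On each piece $I$ the
maximal cones of $A_c$ are
\[
 Q_l(c)=R_{l,1}(c)\times\dots\times R_{l,k}(c),\qquad l=1,\dots,m,
\]
where each ray is of a fixed kind and its endpoint is a constant or strictly
monotone semialgebraic function of $c\in I$.

Call $(I,l)$ \emph{shrinking} if $Q_l(c')\subseteq Q_l(c)$ for all $c<c'$ in $I$.
This is automatic when $I$ is a point. When $I$ is an interval it suffices to
check a single pair $c<c'$, because one such inclusion shows that no endpoint is
strictly decreasing. For shrinking $(I,l)$ put
\[
 u_{I,l,i}(t)=\sup\{c\in I\mid t\in R_{l,i}(c)\},\qquad\sup\emptyset=0 .
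\]
This function is monotone and semialgebraic. The sets under the supremum are
initial segments of $I$, so they are linearly ordered by inclusion. Therefore
\begin{equation}\label{eq:shrink}
 \min_iu_{I,l,i}(x_i)=\sup\{c\in I\mid x\in Q_l(c)\}\le f(x).
\end{equation}

It remains to show that the maximum of the left-hand side over the finitely many
shrinking pairs is $f(x)$. Let $I$ be the piece that contains $c_0=f(x)$. Then
$x\in Q_{l_0}(c_0)$ for some $l_0$. If $I$ is a point, we are done. Otherwise,
given $\delta>0$, choose $c_0>c_1>\dots>c_m>c_0-\delta$ in $I$. Since
$A_{c_r}\subseteq A_{c_{r+1}}$, there is a chain
\[
 x\in Q_{l_0}(c_0)\subseteq Q_{l_1}(c_1)\subseteq\dots\subseteq Q_{l_m}(c_m).
\]
Some index $l$ occurs twice in it. Then $(I,l)$ is shrinking, and for this pair
the left-hand side of~\eqref{eq:shrink} exceeds $c_0-\delta$. As $\delta$ was
arbitrary, the maximum is $f(x)$.
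\end{proof}

\subsection{Proof of Prop.~\ref{prop:sep}}\label{pf:sep}
\begin{proof}
Some operator in $\Fc$ violates one of (N1)--(N3). We distinguish three cases.

\medskip\noindent\emph{Case 1: some $f\in\Fc$ violates (N1).}
Let the limit $f_\sigma(y)$ fail to exist. By (S1) we take $y$ algebraic. Let
$g(u,w)$ be the term obtained from $f$ by putting $u$ in the coordinates marked
$0^+$, putting $1-w$ in those marked $1^-$, and fixing the others as in
Def.~\ref{def:ns}. It is nondecreasing in $u$ and nonincreasing in $w$. By
monotonicity, the lower and upper limits in the definition of $f_\sigma(y)$ are
\[
 g^-=\sup_w\inf_ug(u,w)\quad\text{and}\quad g^+=\inf_u\sup_wg(u,w),
\]
where $u$ and $w$ range over $(0,1)$. So $g^-<g^+$.

For $s\in(g^-,g^+)$ let $x_s(w)=\inf\{u\in(0,1)\mid g(u,w)>s\}$. Since $s<g^+$,
each fixed $u$ belongs to this set for all small $w$. Hence $x_s(w)$ is defined
for small $w$ and tends to $0$ with $w$. Since $s>g^-$, it is positive. By (S4) it
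is asymptotic to $\kappa_sw^{r_s}$ with $r_s$ rational. There are uncountably many
levels $s$, so two of them, $s<s'$, have the same exponent. Thus there is
$m\in\N$ such that
\[
 \lambda^m\,x_{s'}(w)<x_s(w)\qquad\text{for all small }w .
\]

Let $w=\lambda^b$ with $b$ large, and let $a_0$ be the largest integer with
$\lambda^{a_0}>x_{s'}(w)$. Then $g(\lambda^{a_0},w)>s'$. Also
$\lambda^{a_0+m+1}<x_s(w)$, so $g(\lambda^{a_0+m+1},w)\le s$. Hence some
$a\in\{a_0,\dots,a_0+m\}$ satisfies
\[
 g(\lambda^a,\lambda^b)-g(\lambda^{a+1},\lambda^b)\ \ge\ \frac{s'-s}{m+1}.
\]
As $b\to\infty$ we have $a\to\infty$. Pass to a subsequence along which both
values on the left converge, and choose $v_0<v_1$ strictly between the two
limits. We obtain a separator with $H(u,w,w')=g(u,w)$, with $j$ the identity, and
with constant sequences $b_n=b'_n=b$.

\medskip
In the remaining cases all operators in $\Fc$ satisfy (N1), and we use a common
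construction. Let an operator $f$ satisfying (N1), a pattern $\sigma$ with $m\ge1$
stars and an algebraic $y\in(0,1)^m$ be given. Choose a rational $\rho>0$ so small
that $y(t)=y+\rho(t-\frac12)\one$ lies in $(0,1)^m$ for all $t\in[0,1]$. The
function $\ell(t)=f_\sigma(y(t))$ is nondecreasing.

Since $\Fc\not\subseteq\Ford$, Lem.~\ref{lem:comp} provides comparators of both
kinds. For a comparator $C$, let $H(u,w,w')$ be obtained from $f$ by putting
$y(C(u,w))$ in the starred coordinates and $0$, $w'$, $1-w'$, $1$ in those marked
$0$, $0^+$, $1^-$, $1$, respectively. If $f$ is a term then so is $H$, and $H$ is
nondecreasing in $u$. For any $a$ we take $b_n=a$ and $b'_n=n$, so that
\begin{equation}\label{eq:limH}
 \lim_{n\to\infty}H(u,\lambda^{b_n},\lambda^{b'_n})=\ell\bigl(C(u,\lambda^a)\bigr).
\end{equation}

\medskip\noindent\emph{Case 2: all operators satisfy (N1), and some $f\in\Fc$
violates (N2).}
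Let $y$ be an algebraic point at which $f_\sigma$ is discontinuous. For
$\delta>0$, all points close to $y$ lie between $y(\frac12-\delta)$ and
$y(\frac12+\delta)$. By monotonicity, $\ell$ is therefore discontinuous at
$\frac12$. If the jump is on the left, take a weak comparator,
$v_0=\sup_{t<1/2}\ell(t)$ and $v_1=\ell(\frac12)$. If it is on the right, take a
strict comparator, $v_0=\ell(\frac12)$ and $v_1=\inf_{t>1/2}\ell(t)$. In either
case $v_0<v_1$, and~\eqref{eq:limH} is at least $v_1$ for $u=\lambda^a$ and at
most $v_0$ for $u=\lambda^{a+1}$. We obtain a separator with $j$ the identity.

\medskip\noindent\emph{Case 3: all operators satisfy (N1) and (N2), and some
$f\in\Fc$ violates (N3).}
The dual of $f$ is a term that also satisfies (N1) and (N2). Passing to it if
necessary, we may assume that some $f_\sigma$ takes the value $0$ and is not
constant. By monotonicity, $f_\sigma(t\one)$ is zero for $t$ near $0$ and positive
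for $t$ near $1$. By (N2) it has a largest zero $t_0\in(0,1)$, which is algebraic.
Take $y=t_0\one$, so that $\ell(t)>0$ exactly when $t>\frac12$. With a strict
comparator, \eqref{eq:limH} is positive for $u=\lambda^a$ and zero for
$u=\lambda^{a+1}$.

Since $\Fc\not\subseteq\Fmc$, Lem.~\ref{lem:jump} gives a discontinuous unary term
$j$, the restriction of an operator in $\Fc$ to an axis-parallel segment. The
interior of this segment lies in a single open face. So $j$ is continuous on
$(0,1)$ by (N2), and it jumps at $0$ or at $1$. Passing to its dual if necessary,
we have $v_0=j(0)<\inf_{t>0}j(t)=v_1$. Then $H$, $j$, $v_0$ and $v_1$ form a
separator.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:tails}}\label{pf:tails}
\begin{proof}
We decide the following property of $\K$, $\alpha$ and $\theta$:
\begin{equation}\label{eq:star}
 \text{for every $N$, some path $\xi$ has $\xi\models\alpha$ and
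 $\xi\not\models_N\theta$.}
\end{equation}
Item~1 is the case $\theta=\false$. Item~2 is the negation of the case
$\alpha=\true$.

\medskip\noindent\emph{Removing $\B$.}
Let $\B\theta_1,\dots,\B\theta_m$ be all the $\B$-subformulas of $\alpha$ and
$\theta$, at any depth. The \emph{type} of a computation is the set of indices $i$
for which it satisfies $\B\theta_i$. All its suffixes have the same type. For
$J\subseteq\{1,\dots,m\}$ and a formula $\chi$, let $\chi^J$ result from replacing
each outermost $\B\theta_i$ by $\true$ if $i\in J$ and by $\false$ otherwise. By
induction on the nesting depth, a computation has type $J$ if and only if it
satisfies $\B(\theta_i^J)$ exactly for the $i\in J$. Put
\[
 \theta^+=\alpha^J\wedge\bigwedge_{i\in J}\F\G\theta_i^J,\qquad
 \theta^-=\bigvee_{i\notin J}\F\G\theta_i^J .
\]
There are finitely many types, and satisfaction is monotone in the bound.
So~\eqref{eq:star} holds if and only if, for some $J$ and every $N$, there is a
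path $\xi$ such that
\begin{equation}\label{eq:three}
 \xi\not\models_N\theta^J,\qquad
 \xi\models_M\theta^+\text{ for some }M,\qquad
 \xi\not\models_{M'}\theta^-\text{ for all }M'.
\end{equation}
Such a path satisfies $\alpha$. We fix $J$ from now on.

\medskip\noindent\emph{Clocks.}
A \emph{clock} is a fresh proposition $t$ that holds infinitely often. The
positions where it holds are its \emph{ticks}. A \emph{$t$-block} runs from one
tick to just before the next. For a prompt formula $\chi$ without $\B$, the LTL
formula $\chi[t]$ is obtained by recursively replacing $\F_\le\chi'$ with
\[
 \neg t\U\bigl(\chi'[t]\vee(t\wedge\X(\neg t\U\chi'[t]))\bigr).
\]
This says that $\chi'[t]$ holds no later than the second tick from now, where the
present position counts. Since $\F_\le$ occurs only positively, induction on $\chi$
gives:
\begin{itemize}
\item[(a)] if all $t$-blocks have length at least $N$, then $\pi\models_N\chi$
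implies $\pi\models\chi[t]$;
\item[(b)] if any $N$ consecutive positions contain a tick, then
$\pi\models\chi[t]$ implies $\pi\models_{2N}\chi$.
\end{itemize}
With three clocks we form the LTL formula
\[
 \neg\theta^J[t_1]\wedge\theta^+[t_2]\wedge\neg\theta^-[t_3]\wedge
 t_3\wedge\G\F t_3\wedge\G(t_3\to t_2)\wedge\G(t_2\to t_1).
\]
Let $\mathcal G$ be the product of $\K$ with a B\"uchi automaton for this
formula~\cite{VW94}. We view it as a finite graph with initial and accepting
vertices, each vertex carrying a state of $\K$ and truth values for the clocks. Its
accepting paths project onto exactly the paths of $\K$, equipped with clocks, that
satisfy the formula. Call an accepting path \emph{pumpable} if
\begin{itemize}
\item[(P1)] strictly between any two consecutive ticks of $t_1$, some vertex occurs
twice; and
\item[(P2)] strictly between any two consecutive ticks of $t_3$, some vertex
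labeled $t_2$ occurs twice.
\end{itemize}
A B\"uchi automaton of size polynomial in $\mathcal G$ recognizes the pumpable
accepting paths, by guessing the repeated vertices. So we can decide in time
polynomial in $\mathcal G$ whether there is one, and find an ultimately periodic
one. We claim that there is one if and only if~\eqref{eq:three} can be satisfied for
every $N$.

\medskip\noindent\emph{From~\eqref{eq:three} to a pumpable path.}
Let $n$ be the number of vertices of $\mathcal G$ plus $2$. Take $\xi$ and $M$ as
in~\eqref{eq:three} for $N=2n$. Increasing $M$, we may assume that it is a positive
multiple of $n$. Let $t_1$, $t_2$ and $t_3$ tick at the multiples of $n$, $M$ and
$nM$, respectively. Then $\theta^+[t_2]$ holds by (a), while $\theta^J[t_1]$ and
$\theta^-[t_3]$ fail by (b). So there is an accepting path of $\mathcal G$ over
$\xi$ with these clocks. Strictly between consecutive ticks of $t_1$ there are
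$n-1$ positions, and strictly between consecutive ticks of $t_3$ there are $n-1$
ticks of $t_2$. The pigeonhole principle gives (P1) and (P2).

\medskip\noindent\emph{From a pumpable path to~\eqref{eq:three}.}
Take a pumpable accepting path $xy^\omega$, where $x$ and $y$ consist of whole
$t_3$-blocks, and let $N$ be given. By (P1), each $t_1$-block contains a cycle on
which no clock ticks. Insert $N$ extra copies of such a cycle in each $t_1$-block of
$x$ and $y$, obtaining $x'$ and $y'$. Property (P2) is preserved. So each
$t_3$-block of $y'$ contains a cycle that consists of whole $t_2$-blocks and has no
tick of $t_3$. For every $r\ge1$, insert $r$ extra copies of each of these cycles in
the $r$-th copy of $y'$ in $x'y'^{\,\omega}$.

The result is an accepting path, and it projects to a pumped lasso $\xi$ of $\K$.
Its $t_1$-blocks have length at least $N$, so $\xi\not\models_N\theta^J$ by (a). Its
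$t_2$-blocks all occur in $x'$ or $y'$, so they have bounded length, and
$\xi\models_M\theta^+$ for some $M$ by (b). The lengths of its $t_3$-blocks tend to
infinity. Suppose that $\xi\models_{M'}\theta^-$. Then this also holds on a suffix
whose $t_3$-blocks have length at least $M'$, and by (a) that suffix satisfies
$\theta^-[t_3]$. Being a disjunction of $\F\G$-formulas, $\theta^-[t_3]$ then holds
on the whole path, which contradicts acceptance.

This proves the claim. The construction with $N=0$ gives the pumped lasso required
in item~1, in polynomial time for fixed $\alpha$.
\end{proof}

\subsection{Proof of Lem.~\ref{lem:def}}\label{pf:def}
\begin{proof}
Let $\Theta=\Alg$ in the ordinal case and $\Theta=\{0,1\}$ in the non-saturating
case. We show that each connective effectively preserves the property of being
definable at all $c\in\Theta$.

We use three immediate facts about matching. A sentence matches the constant family
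of its models. Matching is preserved when $\wedge$, $\vee$, $\X$, $\U$ or $\R$ is
applied both to the prompt formulas and, for each $\delta$, to the families. Finally,
it makes no difference whether the inequalities with $c\pm\delta$ are strict.

\medskip\noindent\emph{Atoms, $\neg$, $\wedge$ and $\X$.}
The formulas $\true$ and $p$ have Boolean values. Their sentences for $>$ and $<$
are obvious, and they also serve for $\gg$ and $\ll$. Negation exchanges $>$ with
$<$ and $\gg$ with $\ll$, and replaces $c$ by $1-c\in\Theta$. For $\wedge$ we take
the conjunction in the cases $>$ and $\gg$, and the disjunction in the cases $<$ and
$\ll$. For $\X$ we prefix $\X$.

\medskip\noindent\emph{Ordinal operators.}
A max-min representation can be found by exhaustive search and (S1). So it suffices
to treat a monotone semialgebraic unary operator $u$. By duality it suffices to
treat $>$ and $\gg$. If $Y=\{x\mid u(x)>c\}$ is empty, both formulas are $\false$.
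Otherwise $Y$ is $(d,1]$ or $[d,1]$ with $d\in\Alg$, and $\cut{u(\varphi)>c}$ is
$\cut{\varphi>d}$ or $\neg\cut{\varphi<d}$, respectively.

If $\inf_Yu>c$, the same sentence serves as $\cut{u(\varphi)\gg c}$. If not, then
$Y=(d,1]$, and $u(x)$ decreases to $c$ without reaching it as $x$ decreases to $d$.
Each set $\{u>c+\delta\}$ is then contained in some $(d+\delta',1]$, and conversely.
So we take $\cut{\varphi\gg d}$.

\medskip\noindent\emph{Non-saturating operators.}
Let $\varphi=f(\varphi_1,\dots,\varphi_k)$. Since $\Fns$ is closed under duals, it
again suffices to treat $>$ and $\gg$. At $c=1$ both formulas are $\false$. For an
open face $E$, let $\alpha_E$ be the Boolean combination of the sentences
$\cut{\varphi_i>0}$ and $\cut{\varphi_i<1}$ which says that the tuple of arguments
lies in $E$. With $\mathcal U_E$ from Lem.~\ref{lem:faces}, put
\[
 \cut{\varphi\gg0}=\bigvee_E\Bigl(\alpha_E\wedge
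 \bigvee_{S\in\mathcal U_E}\ \bigwedge_{i\in S}\cut{\varphi_i\gg0}\Bigr),
\]
and define $\cut{\varphi>0}$ in the same way with $>$ for $\gg$. The latter is
correct because $f_E$ and $\max_{S}\min_{i\in S}x_i$ have the same zeros. Both
functions are moreover continuous on the compact set $\overline E$. So on any subset
of $\overline E$ on which one of them is bounded away from $0$, the other is too.
Hence the former is correct as well.

\medskip\noindent\emph{Until.}
For $\varphi=\varphi_1\U\varphi_2$ put
\begin{align*}
 \cut{\varphi>c}&=\cut{\varphi_1>c}\U\cut{\varphi_2>c},\\
 \cut{\varphi\gg c}&=\cut{\varphi_1\gg c}\U\cut{\varphi_2\gg c},\\
 \cut{\varphi\ll c}&=\cut{\varphi_1\ll c}\R\cut{\varphi_2\ll c},\\
 \cut{\varphi<c}&=\bigl(\cut{\varphi_1<c}\R\cut{\varphi_2<c}\bigr)\wedge
 \bigl(\F\cut{\varphi_1<c}\vee\B\cut{\varphi_2\ll c}\bigr),
\end{align*}
where between sentences $\alpha\R\alpha'$ abbreviates
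$\neg(\neg\alpha\U\neg\alpha')$. For every real $s$, the value of $\varphi$ exceeds
$s$ exactly when $(\varphi_1>s)\U(\varphi_2>s)$ holds. So it is at most $s$ exactly
when $(\varphi_1\le s)\R(\varphi_2\le s)$ holds. This justifies the first three
lines.

In the last line, the first conjunct says that all the numbers $m_i$
in~\eqref{eq:until} are below $c$, which is necessary for $\sup_im_i<c$. Assume that
it holds. If $\varphi_1$ is below $c$ at some position $j$, its value there bounds
all $m_i$ with $i>j$, and so $\sup_im_i<c$. Otherwise $\varphi_1$ is at least $c$
everywhere, and $m_i=\sem{\pi^i,\varphi_2}$ for all $i$. In that case $\sup_im_i<c$
is equivalent to $\limsup_i\sem{\pi^i,\varphi_2}<c$, which is what
$\B\cut{\varphi_2\ll c}$ says.

\medskip\noindent\emph{Discounted until.}
Let $\varphi=\varphi_1\U_\eta\varphi_2$. If $c>0$, choose $h\ge1$ with $\eta(h)<c$.
By~\eqref{eq:horizon}, $\varphi$ and $\varphi^{<h}$ agree whenever either of them
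exceeds $\eta(h)$. So the four formulas for $\varphi^{<h}$ at $c$ also serve for
$\varphi$. They exist because $\varphi^{<h}$ is built from $\varphi_1$ and
$\varphi_2$ by connectives that we have already treated.

If $c=0$, the formulas for $<$ and $\ll$ are $\false$, and we put
\begin{align*}
 \cut{\varphi>0}&=\cut{\varphi_1>0}\U\cut{\varphi_2>0},\\
 \cut{\varphi\gg0}&=\bigl(\cut{\varphi_1\gg0}\U\cut{\varphi_2\gg0}\bigr)\wedge
 \F_\le\cut{\varphi_2\gg0}.
\end{align*}
The first line is correct because $\eta$ is positive. For the second, suppose that
the value of $\varphi$ exceeds $\delta$. Then for some $i$ with $\eta(i)>\delta$, the
value of $\varphi_2$ exceeds $\delta$ at $i$ and that of $\varphi_1$ exceeds $\delta$
before $i$. This $i$ is bounded in terms of $\delta$. So the prompt formula holds
under a bound that depends only on $\delta$.

Conversely, suppose that the prompt formula holds under the bound $N$. Then there is
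$\delta>0$, depending only on $N$, such that
$(\varphi_1>\delta)\U(\varphi_2>\delta)$ holds and $\varphi_2$ exceeds $\delta$ at
some position up to $N$. For the first position $i$ at which $\varphi_2$ exceeds
$\delta$, we get $m_i>\eta(N)\delta$. So the value of $\varphi$ exceeds
$\eta(N)\delta$, a positive number that depends only on $N$.
\end{proof}

\end{document}
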